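# Scheduling Dimension of Koopman Forms of Analytic Systems with Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the autonomous part of a nonlinear system has a finite-dimensional Koopman embedding, the system has an exact *linear parameter-varying* (LPV) form with a constant state matrix and a scheduled input matrix. The cost of using this form is governed by the number $n_p$ of scheduling variables on which the input matrix depends affinely. Recent work describes when $n_p=0$ is possible. We determine how small $n_p$ can be for real-analytic systems with $n$ states and $N$ analytic observables that are independent modulo constants.

In continuous time, strong accessibility forces $N\le n+n_p(n_p+1)/2$. Under a first-order accessibility condition, implied by a controllable linearization at an equilibrium, we prove $n_p\ge\nu_n(N)$ for an explicit monomial count $\nu_n(N)$. For every $N\ge n$, some such system attains this value. Since $\nu_n(N)\ge N-2nN^{1-1/n}$, a large dictionary then needs almost one scheduling variable per observable.

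In discrete time, both bounds hold if the linearization at a fixed point is invertible and controllable, and no ratio of two distinct eigenvalues is a root of unity. Without the last condition, the sharp bound is only $N\le n(n_p+1)$. The bounds also apply to the block size of linear fractional representations of the input matrix.

## 1 Introduction

The Koopman framework replaces the state of a nonlinear system by a vector of observables, called a dictionary, whose autonomous evolution is linear. For control, the lifted model is often taken to be *linear time-invariant* (LTI) [1] or bilinear [2]. Iacob, Tóth and Schoukens [3] identified the structure that is available in general. If the autonomous dynamics are lifted exactly, then in both *continuous time* (CT) and *discrete time* (DT) the lifted state satisfies
$$
\dot z=Az+B_{\mathrm z}(p)u\qquad\text{or}\qquad z_{k+1}=Az_k+B_{\mathrm z}(p_k)u_k, \tag{1}
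$$
where the scheduling variable $p$ is a function of the state and the input. They point out that making $B_{\mathrm z}$ affine may require a high-dimensional $p$, and suggest polynomial or rational dependence as an alternative. This leads to the question of the present paper: if the observables, the factorization of the input term and the scheduling map can all be chosen freely, how few scheduling variables can (1) have?

The closest results concern a constant input matrix. Heeg and Worthmann [4] show that, under a mild controllability condition, a CT system with an exact LTI lifting that contains the state is affine. Shang, Haseli, Cortés and Zheng [5] characterize the DT systems with such a lifting. Bartzioka and Khosravi [6] show that an exact LTI lifting with more coordinates than states is uncontrollable. These results do not need analyticity, but they only separate $n_p=0$ from $n_p\ge1$. Lie-algebraic conditions for the existence of bilinear liftings are given in [7]. In the LPV literature, methods such as [8, 9] reduce the scheduling dimension of a given model. We know of no earlier lower bound that grows with the number of observables and is valid for every choice of them.

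Our bounds come from a symmetry. The autonomous flow preserves the span of the dictionary, so a restriction on how the input acts on the observables is inherited by a whole connected family of vector fields. Such a family can be studied with tools of commutative algebra. We use the algebra of osculating spaces from local projective geometry [10] and Green's hyperplane restriction argument [11], which Caviglia [12] extended to irreducible families of linear forms. Gao and Ng [13] have used a restriction theorem for local holomorphic maps in a different problem.

For analytic systems and dictionaries, the contributions are the following.

- **C1** Strongly accessible CT systems satisfy $N-n\le n_p(n_p+1)/2$.
- **C2** First-order accessible CT systems satisfy $n_p\ge\nu_n(N)$.
- **C3** Both bounds hold for DT systems that are locally invertible at a fixed point, if the corresponding accessibility condition survives applying the input only every $q$-th step, for every $q$. They can fail otherwise.
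- **C4** The value $\nu_n(N)$ is attained for all $N\ge n$, in CT and in DT. The bounds also yield a limit that depends only on the system and holds for every $\mathcal C^1$ dictionary containing the state.

Section 2 treats CT systems (C1, C2) and Section 3 treats DT systems (C3). Section 4 establishes C4. Examples are given in Section 5 and conclusions in Section 6.

## 2 Scheduling of continuous-time systems

We first introduce a rank that bounds the complexity of every LPV form of a given lifting. We then prove two lemmas on families of vector fields and apply them to CT systems. The same lemmas are used in DT.

### 2.1 Koopman form and input rank

Consider
$$
\dot x=f_{\mathrm d}(x,u)=f(x)+g(x,u),\qquad f(x)=f_{\mathrm d}(x,0), \tag{2}
$$
with $x\in\mathbb X\subset\mathbb R^n$ and $u\in\mathbb U\subseteq\mathbb R^{n_u}$, together with a dictionary $\Phi=[\phi_1\ \cdots\ \phi_N]^\top$, $N\ge1$. Unless stated otherwise, we assume the following.

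- **(A1)** $\mathbb X$ is compact, convex and forward invariant, with non-empty interior. $\mathbb U$ is convex and has $0$ in its interior. The map $f_{\mathrm d}$ is real analytic on a neighbourhood of $\mathbb X\times\mathbb U$.
- **(A2)** $\Phi$ is real analytic on a neighbourhood of $\mathbb X$, and $1,\phi_1,\dots,\phi_N$ are linearly independent on $\mathbb X$.

The autonomous dynamics are assumed to be lifted exactly:
$$
\frac{\partial\Phi}{\partial x}f=A\Phi+a_0 . \tag{3}
$$
The condition in [3] is (3) with $a_0=0$. We allow a constant vector $a_0$ because one may appear when the constant function is removed from a dictionary. The lifted dynamics are
$$
\dot\Phi(x)=A\Phi(x)+a_0+\mathcal B(x,u),\qquad \mathcal B(x,u)=\frac{\partial\Phi}{\partial x}(x)\,g(x,u).
$$
An *affine LPV Koopman form with $n_p$ scheduling variables* is an identity
$$
\mathcal B(x,u)=\Big(B_0+\sum_{i=1}^{n_p}p_i(x,u)B_i\Big)u\quad\text{on }\mathbb X\times\mathbb U, \tag{4}
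$$
with constant matrices $B_i$ and arbitrary scalar functions $p_i$. We define the *input rank* of the lifting as
$$
r=\max_{u\in\mathbb U}\ \dim\operatorname{span}\{\mathcal B(x,u):x\in\mathbb X\}. \tag{5}
$$
It depends neither on the factorization of $\mathcal B$ nor on the scheduling map. Under (4), the span in (5) lies in the span of $B_0u,\dots,B_{n_p}u$. Hence
$$
r\le n_p+1. \tag{6}
$$
The same argument covers the other usual model classes.

| Form of the input matrix | Bound on $r$ |
|---|---|
| Polytopic, with $n_v$ vertices | $n_v$ |
| Polynomial of degree $\delta$ in $n_p$ variables | $\binom{n_p+\delta}{\delta}$ |
| $B_0+B_1\Delta(p)(I-D\Delta(p))^{-1}C$, with $\Delta(p)$ of size $n_\Delta\times n_\Delta$ | $n_\Delta+1$ |

All lower bounds below are proved for $r$. In particular, they remain true with $n_\Delta$ in place of $n_p$.

### 2.2 A counting function

Order the monomials in $\xi_1,\dots,\xi_n$ by degree. Within one degree, let $m\prec m'$ if $m$ has the smaller exponent at the largest index where the exponents differ. This order, which goes back to Macaulay [14], is preserved under multiplication by a monomial. The resulting list $m_0,m_1,m_2,\dots$ begins
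$$
1,\quad \xi_1,\dots,\xi_n,\quad \xi_1^2,\quad \xi_1\xi_2,\ \xi_2^2,\quad \xi_1\xi_3,\ \xi_2\xi_3,\ \xi_3^2,\quad\dots
$$
Define
$$
\nu_n(N)=\#\{j:\ 2\le j\le N,\ \xi_1\text{ divides }m_j\}. \tag{7}
$$
Let $\kappa_n(L)$ be the number of monomials not divisible by $\xi_1$ among the first $L$ in the list. Then $\kappa_n(N+1)=N-\nu_n(N)$. The function $\nu_n$ is non-decreasing and has the following properties.

- **(a)** If $n\le N\le n(n+3)/2$, then $\nu_n(N)$ is the least $k\ge0$ with $N\le n+k(k+1)/2$.
- **(b)** If $N=\binom{n+d}{n}-1$ with $d\ge1$, then $\nu_n(N)=\binom{n+d-1}{n}-1$.
- **(c)** For all $N\ge1$, $\nu_n(N)\ge N-2nN^{1-1/n}$.

Properties (a) and (b) are read off from the list. For (c), let $d=\deg m_N$, so that $\binom{n+d-1}{n}\le N\le(2d)^n$. Then
$$
N-\nu_n(N)\le\binom{n+d-1}{n-1}=\frac nd\binom{n+d-1}{n}\le\frac{nN}{d}\le 2nN^{1-1/n}.
$$

### 2.3 Families of vector fields

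Fix $x_\star\in\mathbb X$ and let $\mathbb K$ be the field of quotients of real-analytic germs at $x_\star$. In this subsection, spans and dimensions are taken over $\mathbb K$. A vector field is an element $X\in\mathbb K^n$. It acts on functions, and componentwise on vectors, as $\sum_iX^i\partial_i$. By (A2) and the identity theorem, the germs $1,\phi_1,\dots,\phi_N$ are linearly independent over $\mathbb R$.

We call a subspace of $\mathbb K^N$ *constant* if it has a basis of real vectors. A subspace is constant if and only if it is closed under $\partial_1,\dots,\partial_n$. For the non-trivial direction, take its basis in reduced echelon form. The derivatives of the basis vectors lie in the subspace and vanish at all pivot positions, so they are zero.

Subsets of $\mathbb K^M$ carry the Zariski topology. A non-empty set $Z\subseteq\mathbb K^M$ is *irreducible* if, whenever a product of two polynomials over $\mathbb K$ vanishes on $Z$, one of the factors does. In that case, finitely many non-empty open subsets of $Z$ always intersect, and a polynomial that vanishes on one of them vanishes on $Z$. We also use that a matrix with polynomial entries attains its largest rank on an open subset of $Z$.

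A *family of rank at most $r$* is a set $Z$ of pairs $\theta=(X_\theta,E_\theta)\in\mathbb K^n\times\mathbb R^{N\times s}$, with $s$ fixed, such that
$$
\operatorname{rank}E_\theta\le r,\qquad X_\theta\Phi\in\mathcal E_\theta .
$$
Here $\mathcal E_\theta$ is the constant subspace spanned by the columns of $E_\theta$. We regard $Z$ as a subset of $\mathbb K^{n+Ns}$. The family is *spanning* if the fields $X_\theta$ span $\mathbb K^n$. It is *generating* if no proper subspace of $\mathbb K^n$ that is closed under Lie brackets contains them all.

**Lemma 1.** *If there is an irreducible generating family of rank at most $r$, then $N\le n+r(r-1)/2$.*

**Proof.** Let $T=\{Y\Phi:Y\in\mathbb K^n\}$, so that $\dim T\le n$. For a constant subspace $F\subseteq\mathbb K^N$, put
$$
e(F)=\max_{\theta\in Z}\ \dim\,(T+F+\mathcal E_\theta)/(T+F),
$$
and let $Z_F$ be the non-empty open set on which the maximum is attained. Enlarging $F$ cannot increase $e(F)$.

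The fields that annihilate a non-constant function form a proper subspace closed under brackets. Hence $X_\theta\Phi\ne0$ on a non-empty open subset of $Z$, and this subset meets $Z_{\{0\}}$. Since $X_\theta\Phi\in T\cap\mathcal E_\theta$, we get $e(\{0\})\le r-1$.

*Claim: if $T+F\neq\mathbb K^N$, then $e(F+\mathcal E_\theta)<e(F)$ for some $\theta\in Z_F$.*

Suppose not. Write $\mathcal T=T+F$, take any $\theta\in Z_F$, and let $\eta\in Z_{F+\mathcal E_\theta}$. The images of $\mathcal E_\theta$ and $\mathcal E_\eta$ in $\mathbb K^N/\mathcal T$ each have dimension at most $e(F)$, and their sum has dimension $2e(F)$. Therefore
$$
(\mathcal T+\mathcal E_\theta)\cap(\mathcal T+\mathcal E_\eta)=\mathcal T. \tag{8}
$$
Let $\mathcal S=\mathcal T\cap\mathcal E_\theta$, and write $\sigma\in\mathcal S$ as $\sigma=Y\Phi+\varphi$ with $\varphi\in F$. Since $\mathcal E_\eta$ and $F$ are constant,
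$$
X_\eta\sigma=[X_\eta,Y]\Phi+Y(X_\eta\Phi)+X_\eta\varphi\ \in\ T+\mathcal E_\eta+F .
$$
Since $\mathcal E_\theta$ is constant, we also have $X_\eta\sigma\in\mathcal E_\theta$. By (8), $X_\eta\sigma\in\mathcal S$.

The fields $X$ with $X\mathcal S\subseteq\mathcal S$ form a subspace closed under brackets. This subspace contains $X_\eta$ for $\eta$ in a non-empty open subset of $Z$, hence for all $\eta\in Z$. It therefore equals $\mathbb K^n$, and $\mathcal S$ is constant.

Let $W$ be the span of the real vectors in $\mathcal T$. We have shown that $X_\theta\Phi\in\mathcal S\subseteq W$ for every $\theta\in Z_F$. As $W$ is a proper constant subspace, there is a real vector $c\ne0$ with $c^\top W=0$. Then $X_\theta(c^\top\Phi)=0$ on $Z_F$, and hence on $Z$. The family is generating, so $c^\top\Phi$ is constant. This contradicts (A2) and proves the claim.

Starting from $F=\{0\}$, replace $F$ by $F+\mathcal E_\theta$ as in the claim until $T+F=\mathbb K^N$. Each step increases $\dim(T+F)$ by $e(F)$ and strictly decreases $e(F)$. Thus $N\le n+(r-1)+(r-2)+\dots+1$. ∎

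For spanning families, a stronger bound follows from the next lemma. It is a version, for the total dimension, of the theorem of Green [11] in the setting of Caviglia [12, Theorem 1.19], and its proof uses their induction.

**Lemma 2.** *Let $Z$ be an irreducible set of linear forms in $\mathbb K[\zeta_1,\dots,\zeta_n]$ that spans all linear forms. Let $R=R_0\oplus R_1\oplus\cdots$ be a quotient of this ring by a homogeneous ideal, with $1\le\dim R<\infty$ and $\dim R_1\le s$, where $s\ge1$. Then*
$$
\min_{\ell\in Z}\ \dim R/\ell R\le\kappa_s(\dim R).
$$

**Proof.** See Appendix A.

**Lemma 3.** *If there is an irreducible spanning family of rank at most $r$, then $r\ge\nu_n(N)+1$.*

**Proof.** Let $\Psi=[1\ \ \Phi^\top]^\top$. Let $O_d$ be the span of the derivatives $\partial^\alpha\Psi$ with $|\alpha|\le d$, and let $O_{-1}=\{0\}$. The union of the $O_d$ is closed under differentiation, so it is constant. No non-zero real vector annihilates $\Psi$, so this union is $\mathbb K^{N+1}$.

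Consider the graded $\mathbb K$-linear surjection
$$
\mathbb K[\zeta_1,\dots,\zeta_n]\to R:=\bigoplus_{d\ge0}O_d/O_{d-1},\qquad \zeta^\alpha\mapsto\partial^\alpha\Psi+O_{|\alpha|-1}.
$$
If $\sum_{|\alpha|=d}c_\alpha\partial^\alpha\Psi\in O_{d-1}$, then differentiation gives $\sum_{|\alpha|=d}c_\alpha\partial_i\partial^\alpha\Psi\in O_d$. The kernel is therefore a homogeneous ideal, and $R$ is a graded quotient ring of dimension $N+1$.

Put $\ell_\theta=\sum_iX_\theta^i\zeta_i$. By the product rule, the vector $\partial^\alpha(X_\theta\Psi)\in O_{|\alpha|+1}$ represents $\zeta^\alpha\ell_\theta$ in $R$. All these vectors lie in the constant subspace $\{0\}\times\mathcal E_\theta$. Representatives of linearly independent homogeneous elements of $R$ are linearly independent. Hence $\dim\ell_\theta R\le r$ for every $\theta$.

The forms $\ell_\theta$ constitute an irreducible spanning set. Lemma 2 with $s=n$ now gives $N+1-r\le\kappa_n(N+1)=N-\nu_n(N)$. ∎

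### 2.4 Lower bounds

Let $\mathcal G=\{\operatorname{ad}_f^k\,g(\cdot,u):k\ge0,\ u\in\mathbb U\}$. We call (2) *strongly accessible* if the Lie algebra generated by $\mathcal G$ has rank $n$ at some point of $\mathbb X$. This is the rank condition of Sussmann and Jurdjevic [15]. We call (2) *first-order accessible* if $\mathcal G$ itself has rank $n$ at some point of $\mathbb X$.

A controllable linearization at an equilibrium $(x_\star,0)$ implies first-order accessibility. Indeed, the values of $\mathcal G$ at such a point are $(-\frac{\partial f}{\partial x}(x_\star))^kg(x_\star,u)$, and the span of the vectors $g(x_\star,u)$ contains the range of $\frac{\partial g}{\partial u}(x_\star,0)$.

**Theorem 1.** *Let the CT system (2) and the dictionary $\Phi$ satisfy (A1), (A2) and (3), and let $r$ be the input rank.*

*(i) If the system is strongly accessible, then $N\le n+r(r-1)/2$. Hence every affine LPV Koopman form satisfies*
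$$
N\le n+\frac{n_p(n_p+1)}2. \tag{9}
$$

*(ii) If the system is first-order accessible, then $r\ge\nu_n(N)+1$. Hence every affine LPV Koopman form satisfies*
$$
n_p\ge\nu_n(N)\ge N-2nN^{1-1/n}. \tag{10}
$$

**Proof.** By continuity, the assumed rank condition holds at an interior point $x_\star$ of $\mathbb X$, and the maximum in (5) is attained at an interior point of $\mathbb U$. So there are $x^1,\dots,x^r\in\mathbb X$ and an open ball $U_0\subseteq\mathbb U$ on which
$$
E(u)=[\,\mathcal B(x^1,u)\ \cdots\ \mathcal B(x^r,u)\,]
$$
has rank $r$. By (5), $\mathcal B(x,u)$ lies in the range of $E(u)$ for all $x\in\mathbb X$ and $u\in U_0$.

Let $F_t$ be the flow of $f$. For small $\epsilon>0$, $|t|<\epsilon$ and $u\in U_0$, define on a small ball around $x_\star$
$$
X_{t,u}=\Big(\frac{\partial F_t}{\partial x}\,g(\cdot,u)\Big)\circ F_{-t},\qquad E_{t,u}=e^{At}E(u).
$$
By (3), $\Phi\circ F_t-e^{At}\Phi$ does not depend on $x$. The chain rule gives
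$$
(X_{t,u}\Phi)(x)=e^{At}\,\mathcal B(F_{-t}(x),u).
$$
Thus the pairs $(X_{t,u},E_{t,u})$ form a family $Z$ of rank at most $r$.

To show that $Z$ is irreducible, suppose that a product of two polynomials over $\mathbb K$ vanishes on it. After clearing denominators and shrinking the ball, all their coefficients are analytic on the ball. Substituting $(X_{t,u},E_{t,u})$ gives two analytic functions of $(x,t,u)$ on a connected open set whose product is zero. One of them vanishes identically, so one of the two polynomials vanishes on $Z$.

Finally, let a row vector over $\mathbb K$ annihilate all $X_{t,u}$. We may take its entries to be analytic. The $k$-th derivative of $X_{t,u}$ at $t=0$ is $(-1)^k\operatorname{ad}_f^kg(\cdot,u)$. The row vector therefore annihilates these fields for $u\in U_0$, and by analyticity for all $u\in\mathbb U$. Hence the span of the $X_{t,u}$ over $\mathbb K$ contains $\mathcal G$.

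The family is thus generating in case (i) and spanning in case (ii). Lemmas 1 and 3, together with (6) and property (c), complete the proof. ∎

For $n_p=0$, (9) gives $N\le n$. If the dictionary also contains the state, the system is affine, which recovers the conclusion of [4] in the present setting. One scheduling variable allows at most one observable beyond $n$, two allow three, and three allow six. These numbers do not depend on the number of states or inputs. By property (a), the bounds (9) and (10) are equivalent when $n\le N\le n(n+3)/2$.

## 3 Scheduling of discrete-time systems

In DT, the autonomous dynamics move the input directions in discrete steps, and the resulting family need not be irreducible. We show that an irreducible subfamily can still be extracted along an arithmetic progression of time steps.

### 3.1 Koopman form and accessibility

Consider
$$
x_{k+1}=f_{\mathrm d}(x_k,u_k),\qquad f=f_{\mathrm d}(\cdot,0),\qquad \Phi\circ f=A\Phi+a_0 . \tag{11}
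$$
The input term is now $\mathcal B(x,u)=\Phi(f_{\mathrm d}(x,u))-\Phi(f(x))$. Definitions (4) and (5) and inequality (6) are unchanged.

By (A1) and Brouwer's theorem, $f$ has a fixed point in $\mathbb X$. We assume the following.

- **(A3)** There is a fixed point $x_\star\in\mathbb X$ at which $A_\star=\frac{\partial f}{\partial x}(x_\star)$ is invertible.

We take $\mathbb K$ at this point. Analytic identities that hold on $\mathbb X$ also hold near $x_\star$, because every neighbourhood of $x_\star$ meets the interior of $\mathbb X$. The push-forward $f_*X=(\frac{\partial f}{\partial x}X)\circ f^{-1}$ is a bijection of $\mathbb K^n$. It preserves brackets and maps subspaces to subspaces of the same dimension.

With $G=\frac{\partial f_{\mathrm d}}{\partial u}(\cdot,0)$, define
$$
X_{k,v}=f_*^k\big((Gv)\circ f^{-1}\big),\qquad k\ge0,\quad v\in\mathbb R^{n_u}.
$$
This field is the first-order effect of an input pulse $v$ applied $k+1$ steps earlier. Such fields are standard in DT accessibility theory [16]. For $q\ge1$, let $\mathcal G_q=\{X_{jq,v}:j\ge0,\ v\in\mathbb R^{n_u}\}$. We call the system *$q$-accessible* if the Lie algebra generated by $\mathcal G_q$ spans $\mathbb K^n$. We call it *first-order $q$-accessible* if $\mathcal G_q$ itself spans $\mathbb K^n$.

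### 3.2 Lower bounds

**Theorem 2.** *Let a DT system and a dictionary $\Phi$ satisfy (11) and (A1)–(A3), and let $r$ be the input rank.*

*(i) If the system is $q$-accessible for every $q\ge1$, then $N\le n+r(r-1)/2$, and (9) holds.*

*(ii) If it is first-order $q$-accessible for every $q\ge1$, then $r\ge\nu_n(N)+1$, and (10) holds.*

*(iii) If it is first-order $1$-accessible, then $N\le nr\le n(n_p+1)$.*

*The hypothesis of (iii) holds if $(A_\star,G(x_\star))$ is controllable. Those of (i) and (ii) hold if, in addition, no ratio of two distinct eigenvalues of $A_\star$ is a root of unity.*

**Proof.** Let
$$
B_\circ(x)=\frac{\partial\mathcal B}{\partial u}(x,0)=\frac{\partial\Phi}{\partial x}(f(x))\,G(x).
$$
Choose $x^1,\dots,x^s\in\mathbb X$ such that every matrix $B_\circ(x)$, $x\in\mathbb X$, is a real linear combination of the $B_\circ(x^j)$. Put
$$
E(v)=[\,B_\circ(x^1)v\ \cdots\ B_\circ(x^s)v\,]=\lim_{\tau\to0}\frac1\tau[\,\mathcal B(x^1,\tau v)\ \cdots\ \mathcal B(x^s,\tau v)\,].
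$$
By (5), $E(v)$ is a limit of matrices of rank at most $r$, so its rank is at most $r$. By (11), $(f_*X)\Phi=A\,(X\Phi)\circ f^{-1}$ for every field $X$. Therefore
$$
X_{k,v}\Phi=A^k\,(B_\circ v)\circ f^{-k-1}.
$$
Let $Z_k=\{(X_{k,v},A^kE(v)):v\in\mathbb R^{n_u}\}$. The union $Z=\bigcup_{k\ge0}Z_k$ is a family of rank at most $r$. Each $Z_k$ is irreducible: it is parametrized linearly by $v$, and a polynomial in $v$ over $\mathbb K$ that vanishes on $\mathbb R^{n_u}$ is zero.

The Zariski topology is Noetherian, so $Z$ is a finite union of irreducible subsets that are closed in $Z$. Each $Z_k$ lies in one of them. Colour $k$ by such a subset. By van der Waerden's theorem (Appendix B), one irreducible subset $Z'$ contains
$$
Z_k,\ Z_{k+q},\ \dots,\ Z_{k+(n-1)q}
$$
for some $k\ge0$ and $q\ge1$.

In case (ii), let $W_j$ be the span of the fields $X_{iq,v}$ with $0\le i\le j$. In case (i), let $W_j$ be the smallest subspace that contains these fields and is closed under brackets. In both cases, $W_{j+1}$ is generated by $W_0$ and $f_*^qW_j$. The chain $W_0\subseteq W_1\subseteq\cdots$ is therefore stationary as soon as two consecutive terms agree. By hypothesis its union is $\mathbb K^n$, so $W_0\ne\{0\}$ and $W_{n-1}=\mathbb K^n$. Applying $f_*^k$ shows that $Z'$ is generating in case (i) and spanning in case (ii). Lemmas 1 and 3 give (i) and (ii).

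For (iii), choose $n$ members of $Z$ whose fields form a basis of $\mathbb K^n$. The sum of their spaces $\mathcal E_\theta$ is a constant subspace of dimension at most $nr$ that contains every $\partial_i\Phi$. By (A2), no non-zero real vector annihilates it. Hence it equals $\mathbb K^N$.

For the last two statements, note that $X_{k,v}(x_\star)=A_\star^kG(x_\star)v$. Controllability of $(A_\star^q,G(x_\star))$ thus implies first-order $q$-accessibility. Under the eigenvalue condition, $\lambda\mapsto\lambda^q$ is injective on the spectrum of $A_\star$ and has non-zero derivative there. By Hermite interpolation, $A_\star$ is a polynomial in $A_\star^q$. Controllability of $(A_\star,G(x_\star))$ then implies that of $(A_\star^q,G(x_\star))$. ∎

The eigenvalue condition is the classical one for preserving controllability under sampling [17], imposed here for all periods. It holds, for example, when all eigenvalues are real and positive. Part (iii) is elementary, but Section 5.3 shows that it cannot be improved under its hypothesis alone.

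## 4 Sharpness and independence of the dictionary

We now show that $\nu_n(N)$ is the exact minimum, and we remove the dictionary from the lower bounds.

### 4.1 Notation

A dictionary is *state-inclusive* if $x=C\Phi(x)$ for a constant matrix $C$. Let $V_\circ$ be the real span of $1$ and the components of the iterated Lie derivatives $L_f^kx$ in CT, or of the iterates $f^k$ in DT, for $k\ge0$. Put $N_\circ=\dim V_\circ-1$.

If $\Phi$ is state-inclusive and lifts the autonomous dynamics exactly, induction on $k$ gives $V_\circ\subseteq\operatorname{span}\{1,\phi_1,\dots,\phi_N\}$. Hence $N_\circ\le N$.

### 4.2 Systems that attain the bound

**Theorem 3.** *Let $N\ge n\ge1$. In both CT and DT, there is a single-input system with a state-inclusive dictionary of $N=N_\circ$ observables that satisfies the hypotheses of Theorem 1(ii), respectively Theorem 2(ii), and has an affine LPV Koopman form with $n_p=\nu_n(N)$.*

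**Proof.** Let $\pi_1,\dots,\pi_n$ be distinct primes and consider
$$
\dot\xi_i=-(\log\pi_i)\,\xi_i+u\qquad\text{or}\qquad \xi_i^+=\pi_i^{-1}\xi_i+u .
$$
Take $\Phi=[m_1(\xi)\ \cdots\ m_N(\xi)]^\top$. Its entries are Koopman eigenfunctions of the autonomous part, and their eigenvalues are distinct by unique factorization. Define the state by
$$
x_i=\xi_i\quad(i<n),\qquad x_n=m_n(\xi)+m_{n+1}(\xi)+\dots+m_N(\xi).
$$
This is an analytic change of coordinates near $0$ whose Jacobian at $0$ is the identity.

The linearization at $0$ is controllable. Its state matrix is diagonal, with eigenvalues that are negative in CT and lie in $(0,1)$ in DT. A sufficiently small closed ball $\mathbb X$ is therefore forward invariant for inputs in a sufficiently small interval $\mathbb U$ around $0$. All required hypotheses hold. Since the eigenvalues of $m_n,\dots,m_N$ are distinct, a Vandermonde argument applied to $x_n$ shows that each of these functions lies in $V_\circ$. Thus $N_\circ=N$.

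Write $\nu=\nu_n(N)$. The monomials $w$ with $\xi_1w\preceq m_N$ form an initial segment with $\nu+1$ elements, namely $m_0,\dots,m_\nu$. If $j\le N$ and $\xi_i$ divides $m_j$, then $\xi_1(m_j/\xi_i)\preceq m_j$, so $m_j/\xi_i$ belongs to this segment. Consequently, there are constant vectors $B_j$ with
$$
\sum_{i=1}^n\frac{\partial\Phi}{\partial\xi_i}(\xi)=B_0+\sum_{j=1}^{\nu}m_j(\xi)B_j .
$$
In CT, this gives (4) with $p_j=m_j(\xi)$.

In DT, let $\Lambda=\operatorname{diag}(\pi_i^{-1})$ and $\mathbf 1=[1\ \cdots\ 1]^\top$. Integrating along the segment from $\Lambda\xi$ to $\Lambda\xi+\mathbf 1u$, as in [3, Theorem 2], gives (4) with
$$
p_j=\int_0^1m_j(\Lambda\xi+\lambda\mathbf 1u)\,\mathrm d\lambda,\qquad j=1,\dots,\nu .
$$
In both cases $n_p=\nu$. ∎

By property (a), these systems also attain (9) for every $n_p\le n$.

### 4.3 A bound for all state-inclusive dictionaries

The observables in [3] are only required to be continuously differentiable. The next result covers this class.

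**Corollary 1.** *Let the system satisfy (A1), and also (A3) in DT. Let $\Phi$ be any finite state-inclusive $\mathcal C^1$ dictionary that satisfies (3), respectively (11). Then each part of Theorems 1 and 2 holds, under its accessibility hypothesis, with $N_\circ$ in place of $N$.*

**Proof.** Choose $\tilde\Phi$ such that its entries, together with $1$, form a basis of $V_\circ$. This dictionary has $N_\circ$ entries and satisfies (A2). It satisfies (3), respectively (11), because $V_\circ$ is invariant. Moreover, $\tilde\Phi=P\Phi+c$ for constant $P$ and $c$. Its input term is $P\mathcal B$, so its input rank is at most that of $\Phi$. Apply the theorems to $\tilde\Phi$. ∎

One consequence can be read directly from the model equations. Suppose that a strongly accessible analytic CT system has $k$ components of $f$ that are linearly independent modulo affine functions. Then $N_\circ\ge n+k$, so every state-inclusive affine LPV Koopman form has $n_p(n_p+1)/2\ge k$.

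## 5 Examples

### 5.1 Enlarging the dictionary

The CT example of [3] is
$$
\dot x_1=\mu x_1+x_1(e^{u_1}-1),\qquad \dot x_2=\lambda(x_2-x_1^2)+u_1u_2+x_2(e^{u_2}-1),
$$
with $\mu,\lambda<0$. We take $\mathbb X=[-1,1]\times[-2,2]$ and a sufficiently small input set. The fields $g(\cdot,u)$ have rank two wherever $x_1x_2\ne0$, so the system is first-order accessible.

The $120$ monomials $x_1^ax_2^b$ with $1\le a+2b\le20$ satisfy (3). The first $121$ monomials in the list of Section 2.2 are those of degree at most $14$, followed by $\xi_1^{15}$. Fifteen of them are not divisible by $\xi_1$, so $\nu_2(120)=105$. This dictionary, and every other dictionary of $120$ observables satisfying (A2) and (3), needs at least $105$ scheduling variables.

### 5.2 The cost of a constant state matrix

On $\mathbb X=[-1,1]^n$ with $\mathbb U=[-1,1]$, consider
$$
\dot x_1=-x_1+u,\qquad \dot x_i=-2^ix_i+x_{i-1}+x_{i-1}^2,\quad i=2,\dots,n .
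$$
Its linearization at the origin is controllable. Without lifting, it has an affine LPV form whose state matrix is scheduled by $x_1,\dots,x_{n-1}$. It also has a finite state-inclusive dictionary satisfying (3): give $x_i$ the weight $2^{i-1}$ and take all non-constant monomials of weight at most $2^{n-1}$.

To bound $N_\circ$, let $h_1(s)=s$ and let $h_i$ be the polynomial of degree $2^{i-1}$ that solves
$$
2^ih_i-sh_i'=h_{i-1}+h_{i-1}^2 .
$$
By induction, $h_i(0)=0$ and the coefficients of $s,s^2,\dots,s^{2^{i-1}}$ in $h_i$ are positive. The curve $x_i=h_i(s)$ with $\dot s=-s$ solves the autonomous equations. On this curve, $L_f^kx_n=(-s\frac{\mathrm d}{\mathrm ds})^kh_n$, and these polynomials span the same space as $s,\dots,s^{2^{n-1}}$. Hence $N_\circ\ge2^{n-1}$.

By Corollary 1, every state-inclusive $\mathcal C^1$ affine LPV Koopman form has $n_p\ge\nu_n(2^{n-1})$ and $n_p(n_p+1)\ge2^n-2n$. The required scheduling dimension thus grows exponentially with $n$.

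For $n=10$, the first $513$ monomials consist of $286$ of degree at most three and $227$ of degree four. Of these, $66$ and $94$, respectively, are divisible by $\xi_1$, so $\nu_{10}(512)=159$. The unlifted model uses $9$ scheduling variables, whereas every such Koopman form needs at least $159$.

### 5.3 Role of the assumptions

Some accessibility is needed. The system $\dot x_1=-x_1+u$, $\dot x_2=-x_2$ with $\Phi=[x_1\ x_2\ x_2^2\ \cdots\ x_2^{N-1}]^\top$ has $n_p=0$ for every $N\ge2$.

In DT, controllability alone does not give (9) or (10). For $n\ge2$, consider the cyclic system
$$
x_1^+=\tfrac12x_n+u,\qquad x_i^+=\tfrac12x_{i-1},\quad i=2,\dots,n,
$$
on $\mathbb X=[-1,1]^n$ with $\mathbb U=[-\frac12,\frac12]$. It is controllable and its state matrix is invertible, but the ratios of its eigenvalues are roots of unity.

The $N=nD$ observables $x_i^j$, with $1\le i\le n$ and $1\le j\le D$, satisfy (11). The only non-zero entries of $\mathcal B$ are $(\frac12x_n+u)^j-(\frac12x_n)^j$ for $j=1,\dots,D$, and the first of them equals $u$. So (4) holds with $n_p=D-1$, and $N=n(n_p+1)$. This attains Theorem 2(iii) and already violates (9) and (10) for $D=2$.

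## 6 Conclusion

For first-order accessible analytic CT systems with $n$ states and $N\ge n$ independent analytic observables, the least possible scheduling dimension of an exact affine LPV Koopman form is $\nu_n(N)$. The same holds in DT under local invertibility at a fixed point and first-order accessibility for every input period. For fixed $n$, the ratio $\nu_n(N)/N$ tends to one. Rational dependence does not remove this cost, since the same bound applies to the block size of the linear fractional representation.

Under strong accessibility alone we have proved the quadratic bound (9), which gives the exact minimum for $n\le N\le n(n+3)/2$. We have not determined whether (10) holds under this weaker hypothesis for larger $N$. The results concern exact forms with a constant state matrix, and they do not quantify the error of approximate models with fewer scheduling variables.

## Appendix A. Proof of the Restriction Lemma

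This appendix proves Lemma 2.

**Proof.** Put $L=\dim R$ and $k=\min_{\ell\in Z}\dim R/\ell R$. The minimum is attained on a non-empty open subset of $Z$, because multiplication by $\ell$ is given by a matrix that is linear in $\ell$. We use induction on $L$, for all $s$ simultaneously.

The case $k=1$ is trivial, so assume $k\ge2$. Then $R_1\ne0$. Since $Z$ spans the linear forms, $k<L$, and every minimizer has a non-zero image in $R_1$. Fix a minimizer $\ell$. As $k\ge2$, its image does not span $R_1$, so $s\ge2$.

The ring $R'=R/\ell R$ has dimension $k$, and $\dim R'_1\le s-1$. The ring $R''=R/\{w:\ell w=0\}$ is isomorphic to $\ell R$ as an $R$-module. It has dimension $L-k$, and $\dim R''_1\le s$. Both rings are non-zero and of dimension less than $L$.

By irreducibility, some $\ell'\in Z$ is a minimizer for $R$, $R'$ and $R''$ at once. The module $(\ell R+\ell'R)/\ell'R$ is a quotient of $\ell R/\ell\ell'R\cong R''/\ell'R''$. The induction hypothesis therefore gives
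$$
k=\dim\frac{R}{\ell R+\ell'R}+\dim\frac{\ell R+\ell'R}{\ell'R}\le\kappa_{s-1}(k)+\kappa_s(L-k). \tag{A.1}
$$

It remains to deduce $k\le\kappa_s(L)$. Let $P$ be the set of the first $L-k$ monomials in $\xi_1,\dots,\xi_s$, and let $Q$ be the set of the first $k$ monomials in $\xi_2,\dots,\xi_s$. The sets
$$
\{w:\xi_2w\in Q\}\qquad\text{and}\qquad\{w\in P:\xi_1\nmid w\}
$$
are initial segments of the monomials in $\xi_2,\dots,\xi_s$. Their sizes are $k-\kappa_{s-1}(k)$ and $\kappa_s(L-k)$. By (A.1), the first is contained in the second.

Let $m\ne1$ be the last element of $Q$, and write $m=\xi_im'$, where $i\ge2$ is the smallest index occurring in $m$. Since $\xi_2m'\preceq m$, we have $\xi_2m'\in Q$, and hence $m'\in P$.

We claim that $\xi_1w\prec m$ implies $w\preceq m'$. Otherwise, $w\succ m'$ and $\deg w=\deg m'$. Let $j$ be the largest index at which the exponents of $w$ and $m'$ differ. Then $w$ has the larger exponent at $j$. As the degrees agree, $m'$ has the larger exponent at some index below $j$. That index is at least $i$, so $j>i$. Multiplication by $\xi_1$ or $\xi_i$ does not change the exponents with index at least $j$. Thus $\xi_1w\succ\xi_im'=m$, a contradiction.

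It follows that every monomial $\preceq m$ lies in $Q\cup\xi_1P$, a set with $L$ elements. The first $L$ monomials in $\xi_1,\dots,\xi_s$ therefore include all of $Q$, which gives $k\le\kappa_s(L)$. ∎

## Appendix B. Van der Waerden's Theorem

The proof of Theorem 2 uses the following result from [18].

**Theorem 4.** *If the non-negative integers are coloured with finitely many colours, then for every $n\ge1$ there are $k\ge0$ and $q\ge1$ such that $k,k+q,\dots,k+(n-1)q$ have the same colour.*

## References

[1] M. Korda and I. Mezić. Linear predictors for nonlinear dynamical systems: Koopman operator meets model predictive control. *Automatica*, 93:149–160, 2018.

[2] D. Goswami and D. A. Paley. Global bilinearization and controllability of control-affine nonlinear systems: A Koopman spectral approach. In *Proc. 56th IEEE Conference on Decision and Control*, 2017.

[3] L. C. Iacob, R. Tóth and M. Schoukens. Koopman form of nonlinear systems with inputs. *Automatica*, 162:111525, 2024. arXiv:2207.12132.

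[4] J. Heeg and K. Worthmann. Limitations of LTI Koopman modeling for nonlinear control systems. arXiv:2604.25290, 2026.

[5] X. Shang, M. Haseli, J. Cortés and Y. Zheng. On the existence of Koopman linear embeddings for controlled nonlinear systems. arXiv:2602.14537, 2026.

[6] M. Bartzioka and M. Khosravi. Learning control-relevant Koopman representations from input-output trajectories. arXiv:2611.26559, 2026.

[7] N. Katayama and Y. Susuki. On Lie-algebraic conditions for finite-dimensional Koopman bilinear embeddings of control-affine systems. arXiv:2611.20438, 2026.

[8] A. Kwiatkowski and H. Werner. PCA-based parameter set mappings for LPV models with fewer parameters and less overbounding. *IEEE Transactions on Control Systems Technology*, 16(4):781–788, 2008.

[9] A. Sadeghzadeh, B. Sharif and R. Tóth. Affine linear parameter-varying embedding of nonlinear models with improved accuracy and minimal overbounding. arXiv:2010.01500, 2020.

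[10] P. Griffiths and J. Harris. Algebraic geometry and local differential geometry. *Annales scientifiques de l'École Normale Supérieure*, 12:355–452, 1979.

[11] M. Green. Restrictions of linear series to hyperplanes, and some results of Macaulay and Gotzmann. In *Algebraic Curves and Projective Geometry*, Lecture Notes in Mathematics 1389, pages 76–86. Springer, 1989.

[12] G. Caviglia. A hyperplane restriction theorem and applications to reductions of ideals. arXiv:2104.11836, 2021.

[13] Y. Gao and S.-C. Ng. A hyperplane restriction theorem for holomorphic mappings and its application for the gap conjecture. arXiv:2110.07673, 2021.

[14] F. S. Macaulay. Some properties of enumeration in the theory of modular systems. *Proceedings of the London Mathematical Society*, 26:531–555, 1927.

[15] H. J. Sussmann and V. Jurdjevic. Controllability of nonlinear systems. *Journal of Differential Equations*, 12:95–116, 1972.

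[16] B. Jakubczyk and E. D. Sontag. Controllability of nonlinear discrete-time systems: A Lie-algebraic approach. *SIAM Journal on Control and Optimization*, 28(1):1–33, 1990.

[17] R. E. Kalman, Y. C. Ho and K. S. Narendra. Controllability of linear dynamical systems. *Contributions to Differential Equations*, 1:189–213, 1963.

[18] B. L. van der Waerden. Beweis einer Baudetschen Vermutung. *Nieuw Archief voor Wiskunde*, 15:212–216, 1927.
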